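# Model-Agnostic Private Learning via the AM–GM Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassily, Thakkar and Thakurta showed that a non-private PAC learner, used as a black box, can answer $m$ online classification queries with differential privacy and misclassification rate $\tilde O(V/n+mV^2/n^2)$. Here $n$ is the sample size and $V$ is the VC dimension. Their proof combines distance to instability, the sparse vector technique and advanced composition. We give a proof that needs none of the three.

Classifiers trained on disjoint blocks answer each query by a soft majority vote, and a classifier retires once it has disagreed with too many published answers. Privacy follows from one lemma, proved with the AM–GM and Bernoulli inequalities. We recover the realizable and agnostic bounds, both for answering queries and for learning by knowledge transfer. In a separate section, we use the same lemma to prove the privacy of the original algorithm with its original constants.

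## 1 Introduction

A curator holds a private labeled sample and must label a stream of public feature vectors. A natural strategy is to train $k$ classifiers, called *teachers*, on disjoint blocks of the sample and to release a noisy vote on each query. If each of the $m$ answers is charged to the privacy budget, about $\sqrt m$ teachers are needed. Each teacher then has error about $\sqrt m\,V/n$.

The main theorem of Bassily, Thakkar and Thakurta [BTT18] says that one can do much better. Teachers of error $\alpha$ are seriously divided on only $O(m\alpha)$ queries, and about $1+\sqrt{m\alpha}$ teachers suffice. Counting the divided queries is easy. The difficulty is to prove that the other queries are free, although the set of divided queries is itself private. This paper gives an elementary proof of that step, and derives the theorem from it.

**Algorithmic idea:** A label gets weight $(1+\eta)^{-r}$, where $r$ is the number of active teachers voting against it. The answer is sampled in proportion to these weights. A teacher retires after disagreeing with $T$ answers. Thus a teacher may affect the normalizing constant in every round, but it affects the weight of the *published* label in at most $T$ rounds.

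**Our Techniques:** The obstacle is the product of the $m$ normalizing constants, which we avoid estimating. Given the weights $w,w'$ on neighboring datasets, we introduce a third system of weights, $w''=w+s(w-w')$. The three normalizing constants satisfy the same linear relation, so AM–GM removes them from the calculation. What remains is a second-order loss in the few rounds where the weight of the published label changes.

### 1.1 Our Contributions

**A short proof for classification queries and knowledge transfer.** Sections 3 and 4 prove the following result of [BTT18].

**Informal Theorem 1.1** (Corresponding to Theorems 4.1, 4.4 and 4.5). *Let $\mathcal H$ have VC dimension $V$ and optimal error at most $\gamma$. Put $p=1$ in the realizable case and $p=2$ in the agnostic case. With black-box access to non-private learners for $\mathcal H$, an $(\epsilon,\delta)$-differentially private algorithm can do each of the following.*

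- *Answer $m$ online queries with misclassification rate $3\gamma+O(\alpha)$, using $n=\tilde O\big(\frac{V}{\epsilon\alpha^p}\max\{1,\sqrt{m\alpha}\}\big)$ private examples.*
- *Output a hypothesis in $\mathcal H$ with error $O(\gamma+\alpha)$, using $\tilde O(V/\alpha^2)$ public feature vectors and $n=\tilde O\big(V^{3/2}/(\epsilon\alpha^{p+1/2})\big)$ private examples.*

The whole privacy argument consists of Lemma 3.1 and Theorem 4.1. Beyond the definition of privacy, we use only closure under post-processing. The algorithm has no stability test, never abstains and never halts early.

**The original algorithm.** Section 5 proves the privacy and utility guarantees of the algorithm of [BTT18] itself, for stable queries with an arbitrary range. The proof of the result above does not use that section. We do not treat the extension of [BTT18] to soft labels.

### 1.2 Comparison with Relevant Prior Work

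**Sparse-vector based proofs:** The proof in [BTT18] rests on three results: the privacy of a noisy threshold test [DR14], advanced composition [DRV10], and the release of stable values [ST13]. Liu, Zhu, Chaudhuri and Wang [LZCW21] give a streamlined proof with the same structure, using concentrated privacy for the composition. Another route, taken in [NNSY23, Yan26], applies advanced composition to the BetweenThresholds algorithm of [BSU17]. We keep the counting argument and the knowledge-transfer scheme of [BTT18], and replace the privacy analysis.

**Charging only some outcomes:** The closest general result is the target-charging theorem of Cohen and Lyu [CL23], from which Theorem 4.1 could also be derived up to constants. Their proof decomposes each pair of output distributions into common and private parts and simulates the interaction. It then bounds the number of private steps by a concentration inequality and applies advanced composition.

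An earlier relative is the set-cover analysis of Gupta et al. [GLMRT10], which corresponds to one charged round. It separates the selected weights from the normalizing constants, as we do, and controls the latter by a probabilistic tail bound. See [EKK+26] for a recent result in this line.

Lemma 3.1 needs no decomposition, simulation, concentration inequality or composition theorem. Raising a likelihood ratio to a power is the familiar Rényi method [BS16, Mir17]. Our contribution is the auxiliary weighting $w''$, which turns that method into a pointwise inequality. We have not seen it used for this purpose.

**Voting and retirement:** Training on disjoint blocks comes from [NRS07], and private teacher ensembles were developed in [HCB16, PAE+17, PSM+18]. The soft majority is the exponential mechanism [MT07], which Dwork and Feldman [DF18] used for private prediction. Removing a participant whose budget is spent is an idea from [KMS21, FZ21, CL23]. We apply it to disagreements with the published label.

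**Sharper bounds:** Later work improves on [BTT18] in several regimes, using further information about the hypothesis class or the learner [NB20, LZCW21, Yan26]. Our aim is a simpler proof of the original black-box theorem, and we claim no new rates.

## 2 Background and Preliminaries

Two datasets of size $n$ are *neighbors* if they differ in one example.

**Definition 2.1** (Differential privacy; see [DR14]). An interactive algorithm is $(\epsilon,\delta)$-differentially private if, for every adaptive analyst, all neighbors $S,S'$ and every set $E$ of transcripts,
$$\Pr_S[E]\le e^\epsilon\Pr_{S'}[E]+\delta .$$

This inequality survives post-processing and averaging over data-independent coins. We may therefore fix the coins of the analyst and of the non-private learner.

Throughout, $L=\ln(1/\delta)$ and $0<\epsilon\le 2L$. This includes the usual range $\epsilon\le1$, $\delta\le1/2$. For larger $\epsilon$, run the algorithms with $\epsilon=2L$.

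For a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, let $\mathrm{err}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. Let $\mathcal H$ have VC dimension $V\ge1$, and suppose that some $h^*\in\mathcal H$ has error at most $\gamma\le1$. As in [BTT18], $\gamma$ is used in setting the cutoff $T$. Privacy does not depend on this bound being correct. In the realizable case $\gamma=0$ and $p=1$, and in the agnostic case $p=2$.

**Definition 2.2** (Standard learner). A learner for $\mathcal H$ is *standard* if there is a constant $C_0\ge1$ such that, for all $t,b\in(0,1)$, given at least
$$C_0\,\frac{V\ln(2/t)+\ln(1/b)}{t^p}$$
i.i.d. examples, it outputs with probability at least $1-b$ a member of $\mathcal H$ whose error is within $t$ of optimal.

Empirical risk minimization is standard in both cases [SB14, Theorem 6.8]. This definition serves only to express the bounds in terms of $V$. Theorems 4.1–4.3 apply to arbitrary learners.

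## 3 Privately Answering Online Queries by Weighted Sampling

Consider a finite rooted tree with positive edge weights $w$. Walk down from the root, choosing each outgoing edge with probability proportional to its weight. Let $P_w$ be the distribution of the leaf reached. In our applications, a vertex is a history of answers and a leaf is a complete transcript.

**Lemma 3.1** (Privacy guarantee for weighted sampling). *Let $N\ge1$ and*
$$\eta_N=\frac{\epsilon}{2\sqrt{L(N+L)}} .$$
*Let $w,w'$ be positive weightings such that $|w'_e/w_e-1|\le\eta_N$ on every edge $e$. Suppose that each root-to-leaf path has at most $N$ edges with $w_e\neq w'_e$. Then every set $E$ of leaves satisfies $P_w(E)\le e^\epsilon P_{w'}(E)+\delta$.*

*Proof.* Let $s=2L/\epsilon\ge1$ and write $w'_e=(1+u_e)w_e$. Then $s^2u_e^2\le L/(N+L)<1$, so
$$w''_e=(1-su_e)\,w_e$$
is a third positive weighting.

Let $Z,Z',Z''$ be the three total weights leaving an internal vertex. Since $sZ'+Z''=(s+1)Z$, the weighted AM–GM inequality gives
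$$(Z')^s Z''\le Z^{s+1}. \tag{1}$$
On each edge, Bernoulli's inequality $(1+u_e)^s\ge1+su_e$ gives
$$(w'_e)^s\,w''_e\ge(1-s^2u_e^2)\,w_e^{s+1}. \tag{2}$$
Divide (2) by (1) and multiply along the path to a leaf $z$. At most $N$ of the $u_e$ on this path are nonzero, so
$$\frac{P_{w'}(z)^s\,P_{w''}(z)}{P_w(z)^{s+1}}\ \ge\ \Big(1-\frac{L}{N+L}\Big)^{N}=\Big(1+\frac LN\Big)^{-N}\ \ge\ \delta .$$
Since $e^{s\epsilon}=\delta^{-2}$, this says that $P_w(z)^{s+1}\le\big(e^\epsilon P_{w'}(z)\big)^s\cdot\delta P_{w''}(z)$. Hence
$$P_w(z)\le\max\{e^\epsilon P_{w'}(z),\ \delta P_{w''}(z)\}\le e^\epsilon P_{w'}(z)+\delta P_{w''}(z).$$
Sum over $z\in E$ and use $P_{w''}(E)\le1$. ∎

## 4 Privately Answering Binary Classification Queries

### 4.1 Soft Majority with Retirement

> **Algorithm 1.** $\mathcal A_{\sf vote}$: Soft majority with retirement
>
> **Input:** dataset $S$, learner $\Theta$, positive integers $k\le n$ and $T$, privacy parameters $\epsilon,\delta$, online queries $x_1,\dots,x_m$.
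>
> 1. Set $\eta=\eta_{2T}$. Run $\Theta$ with independent coins on $k$ fixed disjoint blocks of $\lfloor n/k\rfloor$ examples, obtaining teachers $h_1,\dots,h_k$. All teachers start active.
> 2. For $j=1,\dots,m$:
>    - Output $\hat y_j=y\in\{0,1\}$ with probability proportional to $(1+\eta)^{-\#\{\text{active } i\,:\ h_i(x_j)\ne y\}}$.
>    - Retire every teacher that has now disagreed with $T$ of the outputs.

**Theorem 4.1** (Privacy guarantee for $\mathcal A_{\sf vote}$). *For every $\Theta$, $k$, $T$ and $m$, the transcript of $\mathcal A_{\sf vote}$ is $(\epsilon,\delta)$-differentially private.*

*Proof.* Fix the coins of the analyst and the learner. The algorithm is then a weighted walk on the tree of answer histories. Passing to a neighboring dataset changes at most one teacher, say from $h$ to $h'$.

Whether a teacher is active depends only on that teacher and the history. So the other teachers contribute the same factors to both weightings, and every ratio $w'_e/w_e$ is $1$ or $(1+\eta)^{\pm1}$. The ratio differs from $1$ only if $h$ or $h'$ is active and disagrees with the label on $e$. Along any path, each of them does so at most $T$ times. Apply Lemma 3.1 with $N=2T$. ∎

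For utility, we compare the algorithm with the *free vote*, which uses the same teachers and the same $\eta$ but retires nobody. When run with the same random numbers, the two give the same answers until some teacher has disagreed $T$ times.

Call a labeled query $(x,y)$ *bad* if more than $2k/5$ teachers err on it. If it is not bad, the wrong label has at least $k/5$ more opponents than the correct one. In that case
$$\Pr[\text{the free vote errs on }(x,y)]\le(1+\eta)^{-k/5}\le e^{-\eta k/10}, \tag{3}$$
where we used $\eta\le1$.

**Theorem 4.2** (Utility guarantee for $\mathcal A_{\sf vote}$). *Fix the teachers and $m$ labeled queries. Suppose that teacher $i$ errs on $M_i\le T/4$ of the queries, for every $i$. With probability at least $1-me^{-\eta k/10}$, no teacher retires and at most $\frac5{2k}\sum_iM_i$ answers are wrong.*

*Proof.* Each bad query accounts for more than $2k/5$ of the teachers' errors. So there are at most $\frac5{2k}\sum_iM_i\le 5T/8$ bad queries. By (3), with the stated probability the free vote is correct on all the others.

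A teacher disagrees with an answer only if one of the two is wrong. Each teacher therefore disagrees at most $T/4+5T/8<T$ times, and $\mathcal A_{\sf vote}$ coincides with the free vote. ∎

### 4.2 Misclassification Rate in the PAC Model

Now let $S$ and the labeled queries $(x_j,y_j)$ be drawn i.i.d. from $\mathcal D$. The algorithm does not see the $y_j$. Its misclassification rate is $R=\frac1m\#\{j:\hat y_j\ne y_j\}$. Fix $\beta\in(0,1/4)$ and put $\ell=\ln(mn/\beta)$.

**Theorem 4.3** (From non-private to private accuracy). *For $a>0$, set*
$$B=1.1\,ma+10\ell,\qquad T=\lceil4B\rceil,\qquad k=\lceil10\ell/\eta_{2T}\rceil .$$
*Suppose that $k\le n$ and that $\Theta$, given $\lfloor n/k\rfloor$ examples, has error at most $a$ with probability at least $1-\beta/k$. Then, with probability at least $1-3\beta$, all teachers have error at most $a$, none retires, and*
$$R\le2.75\,a+25\ell/m .$$
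*Moreover, $\mathbb E R\le2.5\,a+3\beta$.*

*Proof.* With probability at least $1-\beta$, all teachers have error at most $a$. Fix such teachers. Each $M_i$ is binomial with mean at most $ma$, so Markov's inequality applied to $e^{M_i/10}$ gives
$$\Pr[M_i>B]\le\exp\big(ma(e^{0.1}-1)-B/10\big)\le e^{-\ell}\le\beta/k .$$
If all $M_i\le B$, Theorem 4.2 applies and fails with probability at most $me^{-\ell}\le\beta$. Outside these three failure events,
$$R\le\frac5{2km}\sum_iM_i\le \frac{5B}{2m}.$$
For the expectation, use the first of these inequalities with $\mathbb EM_i\le ma$, and use $R\le1$ on the failure events. ∎

**Theorem 4.4** (Main theorem). *Let $\Theta$ be a standard learner and let $\alpha\in(0,1)$. Put $\Lambda=C\ell^2\sqrt{L(\ell+L)}$, where $C$ is a sufficiently large constant depending only on $C_0$. Suppose that*
$$n\ \ge\ \frac{\Lambda V}{\epsilon\,\alpha^p}\,\max\{1,\sqrt{m\alpha}\}. \tag{4}$$
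*Then, for suitable $k$ and $T$, the $(\epsilon,\delta)$-differentially private algorithm $\mathcal A_{\sf vote}$ satisfies*
$$\mathbb ER\le3\gamma+3\alpha+3\beta\qquad\text{and}\qquad\Pr\big[R\le3\gamma+3\alpha+25\ell/m\big]\ge1-3\beta .$$

*Proof.* Let $t=\max\{\alpha,\gamma/11\}$, and take the parameters of Theorem 4.3 with $a=\gamma+t\le12t$. Then $T=O(mt+\ell)$, so
$$k=O\Big(\epsilon^{-1}\ell\sqrt{L(\ell+L)}\,\max\{1,\sqrt{mt}\}\Big).$$
The right side of (4) is decreasing in $\alpha$, so (4) also holds with $t$ in place of $\alpha$. For large $C$, it follows that $\lfloor n/k\rfloor\ge2C_0V\ell/t^p$.

In particular $k\le n$ and $1/t\le n$, so $\ln(k/\beta)$ and $\ln(2/t)$ are both at most $\ell$. By Definition 2.2, the hypothesis of Theorem 4.3 holds. Finally, $2.75\,a\le2.75\,(\tfrac{12}{11}\gamma+\alpha)\le3\gamma+3\alpha$. ∎

To obtain the rates, put $\rho=\Lambda V/(\epsilon n)$. Condition (4) holds with $\alpha=\max\{\rho,m\rho^2\}$ when $p=1$, and with $\alpha=\max\{\rho^{1/2},(m\rho^2)^{1/3}\}$ when $p=2$. If this value is at least $1$, the bound is trivial. Taking $\beta=1/(5n)$ gives
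$$\text{realizable:}\quad\mathbb ER=\tilde O\Big(\frac V{\epsilon n}+\frac{mV^2}{\epsilon^2n^2}\Big),$$
$$\text{agnostic:}\quad\mathbb ER\le3\gamma+\tilde O\Big(\sqrt{\frac V{\epsilon n}}+\Big(\frac{mV^2}{\epsilon^2n^2}\Big)^{1/3}\Big).$$
For constant $\epsilon$, the realizable rate is thus $\tilde O(V/n)$ up to $m\approx n/V$ queries and $\tilde O(mV^2/n^2)$ beyond.

When $m\alpha\ge1$, the term $25\ell/m$ is $\tilde O(\alpha)$, so the same rates hold with probability $1-3\beta$ for any $\beta$. When $m\alpha<1$, a single mistake already makes $R>\alpha$. This is why we also state the bound in expectation.

### 4.3 Private Learning via Knowledge Transfer

> **Algorithm 2.** $\mathcal A_{\sf learn}$: Private learner
>
> **Input:** the inputs of $\mathcal A_{\sf vote}$, with public i.i.d. feature vectors $x_1,\dots,x_m$ as the queries, and a standard agnostic learner $\Theta'$ for $\mathcal H$.
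>
> 1. Obtain $\hat y_1,\dots,\hat y_m$ from $\mathcal A_{\sf vote}$, with the parameters of Theorem 4.4.
> 2. Output $\hat h=\Theta'\big((x_1,\hat y_1),\dots,(x_m,\hat y_m)\big)$.

**Theorem 4.5** (Privacy and utility guarantees for $\mathcal A_{\sf learn}$). *The learner $\mathcal A_{\sf learn}$ is $(\epsilon,\delta)$-differentially private. Let $m=\lceil C_0(V\ln(2/\alpha)+\ln(1/\beta))/\alpha^2\rceil$, and let $n$ satisfy (4). For this it suffices to take*
$$n=\tilde O\Big(\frac{V^{3/2}}{\epsilon\,\alpha^{3/2}}\Big)\ \text{ (realizable)},\qquad n=\tilde O\Big(\frac{V^{3/2}}{\epsilon\,\alpha^{5/2}}\Big)\ \text{ (agnostic)}.$$
*Then $\mathrm{err}(\hat h)\le7\gamma+7\alpha$ with probability at least $1-4\beta$.*

*Proof.* Privacy follows by post-processing, and the sample sizes follow by substituting $m$ into (4).

Fix teachers of error at most $a$, with $a$ as in the proof of Theorem 4.4. Suppose first that the labels come from the free vote. Then the pairs $(x_j,\hat y_j)$ are i.i.d. from some distribution $\hat{\mathcal D}$. By Markov's inequality, a random labeled query is bad with probability at most $2.5a$. By (3) and $e^{-\ell}\le\beta/m\le\alpha/2$,
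$$\zeta:=\Pr[\hat y\ne y]\le2.5a+e^{-\ell}\le3\gamma+3\alpha .$$
The errors of any hypothesis under $\mathcal D$ and $\hat{\mathcal D}$ differ by at most $\zeta$. So with probability at least $1-\beta$, the output of $\Theta'$ has error at most $\gamma+\zeta+\alpha$ under $\hat{\mathcal D}$. Its error under $\mathcal D$ is then at most $\gamma+2\zeta+\alpha\le7\gamma+7\alpha$.

By Theorem 4.3, except with probability $3\beta$, the teachers do have error at most $a$ and the actual labels equal those of the free vote. ∎

The learner makes $k$ calls to $\Theta$, one call to $\Theta'$ and $km$ evaluations of teachers, so it is efficient whenever these are. If only the labels are private, the public vectors can be obtained by discarding the labels of $m$ further examples.

## 5 Revisiting Stable Online Queries

The proof of the main theorem is complete. We now turn to the general algorithm of [BTT18].

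A query is a function $f$ of the dataset, with an arbitrary range. It comes with a score $d_f\ge0$ such that, for all neighbors $S,S'$,
$$|d_f(S)-d_f(S')|\le1,\qquad f(S)\ne f(S')\ \Longrightarrow\ d_f(S)=0 .$$
The distance to instability of [ST13] has both properties. For the plurality vote of teachers over any label set, so does $\max\{0,g/2-1\}$, where $g$ is the gap between the two largest vote counts. Write $\mathrm{Lap}(b)$ for the distribution with density $e^{-|x|/b}/(2b)$.

> **Algorithm 3.** $\mathcal A_{\sf OQR}$ [BTT18]: Release of stable queries
>
> **Input:** dataset $S$, $m$ online queries, integer cutoff $T\ge1$, privacy parameters $\epsilon,\delta$.
>
> 1. Set $L'=\ln(2/\delta)$, $\lambda=\sqrt{32TL'}/\epsilon$ and $\theta=2\lambda\ln(2m/\delta)$. Draw independent thresholds $\theta_i\sim\theta+\mathrm{Lap}(\lambda)$ for $0\le i\le T$. Set $c=0$.
> 2. For each query $f$, while $c\le T$, draw a fresh $\nu\sim\mathrm{Lap}(2\lambda)$. If $d_f(S)+\nu>\theta_c$, the query *passes* and the output is $f(S)$. Otherwise it *fails*, the output is $\bot$, and $c$ increases by one.

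**Theorem 5.1** (Privacy guarantee for $\mathcal A_{\sf OQR}$). *For every $T$ and $m$, the transcript of $\mathcal A_{\sf OQR}$ is $(\epsilon,\delta)$-differentially private.*

*Proof.* Fix neighbors $S,S'$ and a deterministic analyst. Consider a hybrid run that tests $d_f(S)$ but outputs $f(S')$ on a pass.

With the same noise, the hybrid agrees with the run on $S$ unless a query with $d_f(S)=0$ passes. The first such query tested against $\theta_i$ either passes or ends the use of $\theta_i$. Given the thresholds, it passes with probability at most $\frac12e^{-\theta_i/(2\lambda)}$. The mean of this bound is $\frac12\cdot\frac\delta{2m}\cdot\frac43=\frac{\delta}{3m}$. At most $m$ thresholds are used, so the two runs differ with probability at most $\delta/3$.

In the hybrid and in the run on $S'$, the transcript is the same function of the pass/fail pattern. It remains to prove the privacy inequality for these patterns with parameters $(\epsilon,\delta/2)$. A pattern has at most $N=T+1\le2T$ failures.

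*Case $T\ge L'$.* Fix the thresholds, and let $F$ be the distribution function of $\mathrm{Lap}(2\lambda)$. In the tree of patterns, give each pass edge weight $1$. Give each fail edge weight $F/(1-F)$, evaluated at $\theta_c-d_f$.

Since $F'=\min\{F,1-F\}/(2\lambda)$, the function $\ln\frac F{1-F}$ is $(1/\lambda)$-Lipschitz. Also $1/\lambda\le1/2$, because $\epsilon\le2L'$ and $T\ge L'$. So replacing $d_f(S)$ by $d_f(S')$ changes only the fail weights, by a relative amount of at most
$$e^{1/\lambda}-1\le\frac{3}{2\lambda}\le\frac{\epsilon}{\sqrt{12TL'}}\le\frac\epsilon{2\sqrt{L'(N+L')}} .$$
Apply Lemma 3.1 with $\delta/2$ in place of $\delta$.

*Case $T<L'$.* Here the noise is large enough for the classical shift argument [DR14, §3.6]. Fix a pattern. Lower all $N$ thresholds by $1$, and lower the noise of each failing query by $2$. Scores change by at most $1$, so this translation maps noise that produces the pattern in the hybrid to noise that produces it on $S'$. It changes the joint density by a factor of at most $e^{2N/\lambda}$, and $2N/\lambda\le4T\epsilon/\sqrt{32TL'}\le\epsilon$. ∎

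**Theorem 5.2** (Utility guarantee for $\mathcal A_{\sf OQR}$). *Suppose that all but at most $T$ queries satisfy $d_f(S)>\theta+3\lambda\ln(m/\beta)$. With probability at least $1-\beta$, the algorithm processes all $m$ queries and outputs $f(S)$ on every query satisfying this inequality.*

*Proof.* The argument is that of [BTT18]. Each query noise is below $-2\lambda\ln(m/\beta)$ with probability $\beta/(2m)$. Each of the at most $m$ reachable thresholds exceeds $\theta+\lambda\ln(m/\beta)$ with the same probability. If none of these events occurs, every query satisfying the inequality passes, so $c$ never exceeds $T$. ∎

On a classification query that is not bad, the plurality vote is correct and has score at least $k/10-1$. Thus, once $k/10-1>\theta+3\lambda\ln(m/\beta)$, Theorem 5.2 gives the error count of Theorem 4.2 for the original algorithm, with $\bot$ counted as an error. The rates of Section 4.2 follow for it in the same way, with a different polylogarithmic factor $\Lambda$.
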